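# ON THE LIMITS OF WAVELET REGRESSION WITH A LINEAR PRE-ESTIMATOR OF THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet regression estimator of Pensky and Vidakovic divides each observation by a linear leave-one-out estimator of the design density, built from an arbitrary symmetric kernel. We determine how far the choice of kernel can reduce the error caused by the random design. Let the density be bounded, and bounded away from zero on the support of the responses. Let the kernel have size $N\le n/\ln^2n$ and a mean within a factor two of the density. Then, even for noiseless and infinitely smooth responses, the resulting estimates of integrals have worst-case variance at least of order $n^{-2}N^{-1}$ in dimension one, $n^{-2}/\ln n$ in dimension two, and $n^{-2}$ in higher dimensions. We also give lower bounds for each integer smoothness $s\ge2$. For smooth densities and the kernel sizes of the original paper these are attained by shifted projection kernels, which in dimensions one and two do not depend on the density. In dimension one, for such densities and a sufficiently regular scaling function, we obtain the exact best rate of the regression estimator at every bounded noise level.

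*Key words and phrases:* Hoeffding decomposition, inverse density weighting, lower bounds, NES regression, projection kernels, saturation.

## 1. Introduction

Wavelet coefficients are integrals with respect to Lebesgue measure, so a wavelet method for a random design has to compensate for the uneven spread of the observations. One can interpolate to a grid (Hall and Turlach (1997)), or transform the design (Cai and Brown (1998), Kerkyacharian and Picard (2004)). The non-equally spaced (NES) estimator of Pensky and Vidakovic (2001) instead weights each observation by the reciprocal of a linear leave-one-out "pre-estimator" of the design density. Its kernel need not have any particular shape. It must be symmetric, of size $n^{1/(2\gamma+1)}$ for some $\gamma\ge1$, and accurate as a density estimator. The risk bound in that paper stops improving at $n^{-(2\gamma-1)/(2\gamma+1)}(\ln n)^{-2}$ as the regression function becomes smoother. This raises the question of whether the method has a true ceiling, and where it lies.

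The closest later work is by Delyon and Portier (2016), who showed that such weights estimate integrals from noiseless data faster than the true density does. For an integrand of smoothness $s$ in dimension $d$, a smooth density and a convolution kernel of fixed shape, their squared error is $O_P(n^{-1-s/(s+d)})$. A nonlinear bias correction improves this to $O_P(n^{-1-2s/(2s+d)})$ when $2s\ge d$. Neither rate reaches $n^{-2}$. Their limit theorems concern a given kernel shape, and we know of no lower bound valid for all kernels beyond the general bound $n^{-1-2s/d}$ for randomized integration (Bakhvalov (1959)). Other methods avoid density estimation by using nearest neighbours (Leluc *et al.* (2023), Holzmann and Meister (2024)). Those methods, like the corrected estimator of Delyon and Portier, lie outside the class studied here.

In this paper we prove a lower bound for the whole class of symmetric kernels, including kernels chosen with knowledge of the density, and we construct kernels that attain it. For a smooth density, a wavelet pre-estimator gives mean squared error $n^{-7/3}$ on the line for twice differentiable integrands. No kernel allowed by Pensky and Vidakovic does better, at any smoothness. These effects matter when the noise is small; under noise of fixed variance the familiar rates dominate.

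The obstruction is a commutator. Its dependence on the dimension parallels the results of Voiculescu (1979): finite rank projections increasing to the identity can almost commute, in Hilbert–Schmidt norm, with two coordinate multiplications but not with three. Voiculescu (2024) discusses the analogy with capacity. Our Lemmas 3 and 5 are quantitative statements in that spirit, and are proved directly.

## 2. The estimator and its best possible rates

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, and let $Q=[0,1]^d$. For a measurable kernel $K=K_n$ put

$$\hat f_i=\frac1{n-1}\sum_{j\ne i}K(X_i,X_j),\qquad w_i=\frac{\mathbf 1(\hat f_i\ge\delta_n)}{\hat f_i},\qquad T(g)=\frac1n\sum_{i=1}^nw_i\,g(X_i).$$

We impose the following conditions.

B1. $\sup f\le f^*<\infty$ and $\inf_Qf\ge f_*>0$.

B2. $K$ is symmetric, $|K|\le C_1N$ and $\sup_x\int K^2(x,y)f(y)dy\le C_1N$, where $1\le N\le n/\ln^2n$.

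B3. The mean $b(x)=\int K(x,y)f(y)dy$ satisfies $f/2\le b\le2f$ on $Q$, and $1/n\le\delta_n\le f_*/4$.

For $d=1$ and $N=n^{1/(2\gamma+1)}$, B2 is condition A3 of Pensky and Vidakovic. Given B1, condition B3 follows for large $n$ from their accuracy condition A4 and their choice of $\delta_n$.

Fix an integer $s\ge2$. Let $\mathcal G_s$ consist of the $s$ times continuously differentiable functions on $\mathbb R^d$ that vanish outside $Q$ and whose partial derivatives of orders $0,\dots,s$ are bounded by one. Define

$$r_n=n^{-1}N^{-2s/d}+\begin{cases}n^{-2}N^{-1},&d=1,\\ n^{-2}/\ln n,&d=2,\\ n^{-1-2s/(2s+d-2)},&d\ge3.\end{cases}\tag{2.1}$$

**THEOREM 2.1.** *Under* B1–B3 *there are $c>0$ and $n_0$, depending only on $d,s,f_*,f^*,C_1$, such that for $n\ge n_0$*

$$\sup_{g\in\mathcal G_s}\operatorname{Var}T(g)\ge c\,r_n.$$

*Moreover, there is a fixed list of $d+3$ infinitely differentiable functions supported in $Q$, one of which has $\operatorname{Var}T(g)$ at least $cn^{-2}N^{-1}$ if $d=1$, $cn^{-2}/\ln n$ if $d=2$, and $cn^{-2}$ if $d\ge3$.*

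**THEOREM 2.2.** *Let $f$ satisfy* B1 *and have bounded derivatives of all orders. Let $N=n^{d/(2\gamma+d)}$ with $\gamma\ge1$. For large $n$ there is a kernel satisfying* B2 *(with a suitable $C_1$) and* B3 *such that*

$$\sup_{g\in\mathcal G_s}\mathbb E\Big(T(g)-\int g\Big)^2\le Cr_n$$

*and*

$$\sup_x\mathbb E\big[(\hat f_1-f(x))^{2j}\mid X_1=x\big]\le C(N/n)^j,\qquad j=1,2.\tag{2.2}$$

*For $d\le2$ the kernel does not depend on $f$. For $d\ge3$ a kernel independent of $f$ gives variance $O(r_n)$, and the bias is removed by a shift that depends on $f$.*

Property (2.2) implies A4. With this $N$, the first term of (2.1) determines the rate for $s\le\gamma+1$, and the second for $s>\gamma+1$. For $d=1$ an optimal kernel is

$$K(x,y)=\Big(1-\frac1n\Big)\sum_k\varphi_{j,k}(x)\varphi_{j,k}(y)+\frac{2^j}n,\qquad2^j\asymp N,\tag{2.3}$$

where $\varphi$ is any sufficiently regular, compactly supported orthonormal scaling function.

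We now turn to regression, with $d=1$ and $N=n^{1/(2\gamma+1)}$, $\gamma\ge1$. Let $\phi$ be an orthonormal scaling function supported in $[-A,A]$, with $r\ge s$ continuous derivatives. The projection on the multiresolution space $V_J$ then reproduces polynomials of degree at most $r$ (Meyer (1992), Chapter 2). The NES estimator is

$$\hat m_n=\sum_k\hat c_{J,k}\phi_{J,k},\qquad\hat c_{J,k}=\frac1n\sum_{i=1}^nw_i\,\phi_{J,k}(X_i)Y_i.$$

Let $\mathcal P$ be the set of laws of $(X,Y)$ such that $X$ has density $f$, the regression function $m$ belongs to $\mathcal G_s$, and $\operatorname{Var}(Y\mid X=x)\le\sigma^2\mathbf 1_Q(x)$. The level $\sigma\in[0,1]$ may depend on $n$. These laws satisfy the remaining conditions A1, A2 and A5 of Pensky and Vidakovic.

**COROLLARY 2.1.** *Fix $J,k$ such that $\phi_{J,k}$ is not identically zero on $Q$, and let $c_{J,k}=\int\phi_{J,k}m$. Under* B1–B3*, for large $n$,*

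$$\sup_{\mathcal P}\mathbb E(\hat c_{J,k}-c_{J,k})^2\ge c\big\{\sigma^2/n+n^{-1-2\min(s,\gamma+1)/(2\gamma+1)}\big\}.$$

*If $f$ is as in Theorem* 2.2*, the kernel* (2.3) *attains this order.*

**THEOREM 2.3.** *Put*

$$\kappa=\begin{cases}1/(2s+1),&s\le\gamma,\\ 1/(2\gamma+1),&\gamma<s\le2\gamma,\\ (4\gamma+3)/\{(2\gamma+1)(2s+3)\},&s>2\gamma.\end{cases}$$

*Under* B1–B3*, for large $n$ and every $J\ge0$,*

$$\sup_{\mathcal P}\sup_x\mathbb E(\hat m_n(x)-m(x))^2\ge c\big\{(\sigma^2/n)^{2s/(2s+1)}+n^{-2s\kappa}\big\}.$$

*Suppose that $f$ is as in Theorem* 2.2 *and, in the case $s>2\gamma$, that $r$ is large enough in terms of $s$ and $\gamma$. Then this order is attained by a level $J$ and a kernel that satisfies* B2, B3 *and* (2.2)*, neither depending on $f$.*

Thus the NES estimator does saturate. As $s\to\infty$, the exponent $2s\kappa$ increases to $2+1/(2\gamma+1)\le7/3$.

Larger kernels do not remove the ceiling. For $d=1$, Theorem 2.1 gives the lower bound $cn^{-3}\ln^2n$ throughout the range in B2, and the exponent 3 is sharp. To see this, use (2.3) with the Haar function and $2^j\asymp n/\ln^2n$. Outside an event of negligible probability, $T(g)$ is then $2^{-j}$ times the sum of the within-cell averages of $g(X_i)$. For Lipschitz $f$, conditioning on the cell counts gives bias $O(2^{-2j})$ and variance $O(2^{-2j}/n)$. The mean squared error is therefore $O(n^{-3}\ln^4n)$.

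We do not determine the optimum for rough densities, or the optimal mean squared error among kernels independent of $f$ when $d\ge3$.

## 3. Proof of Theorem 2.1

The proof rests on three lemmas, whose roles are easiest to describe when $f=b=1$. Let $G$ be multiplication by $g$ and let $U=I-2K$. The leading part of the second Hoeffding kernel of $T(g)$ is $(UGU-G)/2$. If it is small for constant and linear $g$, then $U$ is nearly an isometry and $K$ nearly commutes with the coordinates (Lemmas 1 and 2). If the first Hoeffding kernel is small, then $K$ nearly reproduces smooth functions, and a kernel of size $N$ cannot do so with a small commutator (Lemma 3).

Write $\nu=n-1$ and $\eta=N/n$, and let $n$ be large. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$. Kernels act as integral operators with respect to Lebesgue measure. Every integrand $g$ vanishes outside $Q$.

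Fix a smooth function $F$, bounded together with each of its derivatives, such that $F(u)=1/u$ for $u\ge f_*/4$. Bernstein's inequality gives

$$\mathbb P(\hat f_1<f_*/4\mid X_1=x)\le2e^{-c\ln^2n},\qquad x\in Q.$$

Since $0\le w_i\le n$, replacing $w_i$ by $F(\hat f_i)$ changes $T(g)$ by a variable with second moment at most $n^{-10}\|g\|^2$. This is negligible for all our results, so we make the replacement from now on.

For $z\in Q$ and $j=1,2,3$ put $\psi_j(z,t)=\mathbb EF\big(t+\nu^{-1}\sum_{i>j}K(z,X_i)\big)$. Its derivatives in $t$ are bounded. The normalized sum has mean $b(z)+O(1/n)$ and variance $O(\eta)$. Hence, for $t=O(\eta)$,

$$\psi_j=b^{-1}+O(\eta),\qquad\partial_t\psi_j=-b^{-2}+O(\eta),\qquad\partial_t^2\psi_j=2b^{-3}+O(\eta).\tag{3.1}$$

The decomposition of Hoeffding (1948), in the form given by Efron and Stein (1981), yields

$$\operatorname{Var}T(g)=\frac{\mathbb Eh_1^2(X_1)}n+\frac{\mathbb Eh_2^2(X_1,X_2)}{2n\nu}+\Sigma_3,\tag{3.2}$$

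where $\Sigma_3\ge0$ collects the terms of order at least three. Here $h_1$ is the centered version of

$$g(y)\psi_1(y,0)+\nu\int g(z)f(z)\,\psi_2\Big(z,\frac{K(z,y)}\nu\Big)dz,\tag{3.3}$$

and $h_2$ is obtained by centering, in each variable, the function

$$\nu g(x)\psi_2\Big(x,\frac{K(x,y)}\nu\Big)+\nu g(y)\psi_2\Big(y,\frac{K(x,y)}\nu\Big)+\nu(n-2)\int g(z)f(z)\,\psi_3\Big(z,\frac{K(z,x)+K(z,y)}\nu\Big)dz.\tag{3.4}$$

Both are defined at every point and are linear in $g$. We regard $h_2$ also as an operator on $L^2(Q)$. By B1,

$$\|h_1\|^2\le Cn\operatorname{Var}T(g),\qquad\|h_2\|_{HS}^2\le Cn^2\operatorname{Var}T(g).\tag{3.5}$$

Two more facts will be used. First, let $K^\sharp$ have kernel $K^2(x,z)/\nu$. Schur's test, B2 and symmetry give

$$\|K^\sharp v\|_{L^2(f)}\le C\eta\|v\|,\qquad v\in L^2(Q).\tag{3.6}$$

Second, for $|t|,|t'|\le C_1N$ put

$$\Phi(a)=\nu(n-2)\{\psi_3(z,(a+t)/\nu)-\psi_3(z,(a+t')/\nu)\}.$$

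Then $\Phi'(0)=2(t-t')\alpha$ with $\alpha=b^{-3}(z)+O(\eta)$, and $|\Phi''|\le C|t-t'|/\nu$. So

$$\Phi(a)-\Phi(0)=2(t-t')\,\alpha\,\{a+O(a^2/\nu)\},\tag{3.7}$$

where $\alpha$ does not depend on $a$.

From now on let $U=I-2(f/b)K$, acting on $L^2(Q)$. For two points $y,y'$ write $\Delta(z)=K(z,y)-K(z,y')$.

**LEMMA 1.** *Let* B1–B3 *hold and $|g|\le C$.*

(i) *For every $v\in L^2(Q)$,*

$$\langle v,h_2v\rangle=\int\frac g{2bf}\{(Uv)^2-v^2\}+2\langle1,v\rangle\langle h_1,v\rangle+O(\eta)\Big\{\|v\|^2+\int|g|(Uv)^2\Big\}.$$

(ii) *If $g(y)=g(y')=0$, there is a function $v=fb^{-3}g\Delta\,(1+O(\eta))$ such that*

$$\|Uv\|\le C\big\{\|h_2(\cdot,y)-h_2(\cdot,y')\|+|h_1(y)-h_1(y')|+\eta\|v\|\big\}.$$

PROOF OF LEMMA 1. (i) Extend $v$ by zero and put $\tilde v=v-\langle1,v\rangle f$, so that $\int\tilde v=0$. Since $h_1$ and $h_2$ are centered, we may integrate them against $\tilde v$ instead of $v$. We may then replace them by (3.3) and (3.4).

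Put $u=K\tilde v=Kv-\langle1,v\rangle b$ and $\beta=K^\sharp|\tilde v|$. By (3.6) and B2, $\|\beta\|\le C\eta\|v\|$. For a smooth function $\psi$, Taylor's formula gives

$$\nu\int\psi(t+K(z,y)/\nu)\,\tilde v(y)dy=u(z)\psi'(t)+O\big(\beta(z)\sup|\psi''|\big).$$

Applied to $\psi_2(z,\cdot)$ at $t=0$, this operation gives $-b^{-2}u+O(\eta|u|+\beta)$. The operation commutes with differentiation in $t$. Applied twice to $\psi_3(z,\cdot)$, it therefore gives $2b^{-3}u^2+O(\eta u^2+|u|\beta+\beta^2)$.

Let $W^2=\|v\|^2+\int|g|(Uv)^2$, and note that $\int|g|u^2\le CW^2$. On $Q$ put $\rho=\tilde v-fu/b=v-(f/b)Kv$. We obtain

$$\langle h_1,v\rangle=\int gb^{-1}\rho+O(\eta W),\qquad\langle v,h_2v\rangle=-2\int gb^{-2}\rho\,u+O(\eta W^2).$$

Substitute $u=Kv-\langle1,v\rangle b$ in the second formula. The assertion follows from the first formula and the identity $(Uv)^2-v^2=-4(f/b)\rho\,Kv$.

(ii) Apply (3.7) with $t=K(z,y)$, $t'=K(z,y')$ and $a=K(z,x)$, and put $v=fg\Delta\alpha$. Subtract (3.4) at $(x,y')$ from (3.4) at $(x,y)$. The middle terms vanish, and up to a constant in $x$ the difference is

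$$\Gamma=2Kv-(b/f)v+\varrho,\qquad|\varrho|\le C(\eta|v|+K^\sharp|v|).$$

Since $h_2$ is centered, $h_2(\cdot,y)-h_2(\cdot,y')=\Gamma-\int\Gamma f$. By (3.6), $\|\varrho\|_{L^2(f)}\le C\eta\|v\|$. Also $\int(Kv)f=\int bv$, so

$$\int\Gamma f=\int bv+O(\eta\|v\|).$$

On the other hand, (3.1) and (3.3) give $h_1(y)-h_1(y')=-\int bv+O(\eta\|v\|)$. It remains to observe that $\Gamma=-(b/f)Uv+\varrho$ on $Q$. ∎

A *test system* consists of sets $S,S'\subset Q$ with $0<|S|\le|S'|$, a scale $\ell>0$, a point $z^0$, and functions $g_0,g_1,\zeta_1,\dots,\zeta_d,\chi$. The functions vanish outside $Q$, are bounded by a constant $C_2$, and satisfy the following requirements.

(a) On $S$, $g_1=1$ and $\zeta_j(z)=(z_j-z_j^0)/\ell$. On $S'$, $g_1=\zeta_j=0$.

(b) The set $Q_1=\{g_0=1\}$ contains $S\cup S'$, and $g_1,\zeta_1,\dots,\zeta_d$ vanish outside $Q_1$.

(c) $\chi$ vanishes outside $S$, and $\int\chi^2\ge|S|/C_2$.

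Constants below may depend on $C_2$, but not otherwise on the system. Let $\mathcal I$ denote the operation $|S'|^{-1}\int_{S'}\int_S(\cdot)\,dy\,dy'$, and put

$$D=\mathcal I\int_S|z-y|^2\Delta^2(z)\,dz,\qquad\Lambda^2=n^2\max_{g\in\{g_0,g_1,\zeta_1,\dots,\zeta_d\}}\operatorname{Var}T(g).$$

**LEMMA 2.** *Under* B1–B3 *there is $\varepsilon>0$ with the following property. If $\Lambda^2\le\varepsilon$, or if $g_0\ge0$ and $\Lambda^2\le\varepsilon n$, then $D\le C\ell^2\Lambda^2$.*

PROOF OF LEMMA 2. Let $h_1^0,h_2^0$ be the Hoeffding kernels of $g_0$. In either case $\|h_1^0\|^2\le C\varepsilon$ by (3.5). For small $\varepsilon$, Lemma 1(i) gives

$$c_0\|v\|^2\le C\|Uv\|^2-\langle v,h_2^0v\rangle\quad\text{for }v\text{ vanishing outside }Q_1,\tag{3.8}$$

with $c_0>0$ independent of $\varepsilon$. If $g_0\ge0$, it also gives

$$c\int_{Q_1}(Kv)^2\le C\|v\|^2+\langle v,h_2^0v\rangle\quad\text{for all }v\in L^2(Q).\tag{3.9}$$

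Fix $j$. For $y\in S$ and $y'\in S'$, the function $g=\zeta_j-\zeta_j(y)g_1$ vanishes at $y$ and $y'$. Let $v=v_{y,y'}$ be the function supplied by Lemma 1(ii). It vanishes outside $Q_1$, and

$$\|v\|^2\ge c\,\ell^{-2}\int_S(z_j-y_j)^2\Delta^2(z)\,dz.$$

So it suffices to prove $\mathcal I\|v\|^2\le C\Lambda^2$. Linearity in $g$, (3.5) and $|S|\le|S'|$ give $\mathcal I\|Uv\|^2\le C\Lambda^2+C\eta^2\mathcal I\|v\|^2$. By (3.8),

$$\tfrac34c_0\,\mathcal I\|v\|^2\le C\Lambda^2-\mathcal I\langle v,h_2^0v\rangle.\tag{3.10}$$

Let $e_1,\dots,e_{k_0}$ be orthonormal eigenfunctions of $h_2^0$ spanning its eigenspaces with eigenvalues below $-c_0/4$. By (3.5), $k_0\le C\Lambda^2$. If $\Lambda^2\le\varepsilon$, then $k_0=0$ and (3.10) finishes the proof.

Suppose now that $g_0\ge0$. By (3.9), all eigenvalues of $h_2^0$ are at least $-C$. With $v^0=fb^{-3}g\Delta$, it follows that

$$-\langle v,h_2^0v\rangle\le(c_0/4+C\eta^2)\|v\|^2+C\sum_{k\le k_0}\langle e_k,v^0\rangle^2.$$

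Put $a_1=fb^{-3}g_1$, $a_2=fb^{-3}\zeta_j$ and $u_{ik}=K(a_ie_k)$. Then

$$\langle e_k,v^0\rangle=u_{2k}(y)-u_{2k}(y')-\zeta_j(y)\{u_{1k}(y)-u_{1k}(y')\}.$$

Since $S\cup S'\subset Q_1$, inequality (3.9) yields

$$\sum_{k\le k_0}\mathcal I\langle e_k,v^0\rangle^2\le C\sum_{i=1}^2\sum_{k\le k_0}\big(1+|\langle e_k,a_ih_2^0a_ie_k\rangle|\big)\le C(k_0+\sqrt{k_0}\,\Lambda)\le C\Lambda^2.$$

Here we used $\|a_ih_2^0a_i\|_{HS}\le C\Lambda$. Substitution in (3.10) completes the proof. ∎

For complex $g$, let $\operatorname{Var}T(g)$ be the sum of the variances of the real and imaginary parts.

**LEMMA 3.** *Under* B1–B3 *there is $\varepsilon>0$ with the following property. Let $M\ge0$, and suppose that $n\operatorname{Var}T(\chi e^{i\xi\cdot})\le\varepsilon|S|$ for all $|\xi|\le M$. Then*

$$N\min(|S|,M^{-d})\ge c\qquad\text{and}\qquad D\ge c|S|/I_d,$$

*where $I_1=N$, $I_2=\ln n$, and $I_d=(1+M)^{2-d}$ for $d\ge3$.*

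PROOF OF LEMMA 3. For $g(z)=\chi(z)e^{i\xi\cdot z}$, $y\in S$ and $y'\in S'$, formula (3.3) gives

$$h_1(y)-h_1(y')=\psi_1(y,0)g(y)+\int_Sg(z)\,a(z,y,y')\Delta(z)\,dz,$$

where $a$ is bounded and does not depend on $\xi$. Multiply by $\chi(y)e^{-i\xi\cdot y}$ and apply $\mathcal I$. The left side has modulus at most $C|S|^{1/2}\|h_1\|\le C\sqrt\varepsilon\,|S|$. The first term on the right is at least $c|S|$.

Now put $\xi=M\xi_0$ and average over $\xi_0$ with a fixed smooth probability density supported in the unit ball. Its Fourier transform is $O((1+|t|)^{-d})$. For small $\varepsilon$ we obtain

$$c|S|\le\mathcal I\int_S|\Delta(z)|\,(1+M|z-y|)^{-d}dz.\tag{3.11}$$

By B2, $\mathcal I\int_S\Delta^2\le CN|S|$. The Cauchy–Schwarz inequality bounds the right side of (3.11) by $C|S|\{N\min(|S|,M^{-d})\}^{1/2}$. This proves the first assertion.

In the same way, the region $|z-y|\le\tau$ contributes at most $C|S|(N\tau^d)^{1/2}$. Choose $N\tau^d$ equal to a small constant, so that this is at most half the left side of (3.11). On the remaining region, the Cauchy–Schwarz inequality gives

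$$c|S|^2\le D\,|S|\int_{\tau<|t|\le\sqrt d}|t|^{-2}(1+M|t|)^{-2d}dt\le CD|S|I_d.\qquad∎$$

PROOF OF THEOREM 2.1. Let $S,S'$ be disjoint congruent closed cubes in the interior of $Q$. Fix a test system of infinitely differentiable functions with $\ell=1$ and $g_0\ge0$. Let $V^*=\sup_{\mathcal G_s}\operatorname{Var}T(g)$. Then $\Lambda^2\le Cn^2V^*$, and $\operatorname{Var}T(\chi e^{i\xi\cdot})\le C(1+M)^{2s}V^*$ for $|\xi|\le M$.

By Lemmas 2 and 3, for each $M\ge0$ either

$$V^*\ge cn^{-1}(1+M)^{-2s},$$

or else $M^d\le CN$ and $V^*\ge cn^{-2}/I_d$.

Taking $M^d=2CN$ excludes the second alternative and gives the first term of (2.1). The second term follows with $M=0$ for $d\le2$, and with $M=n^{1/(2s+d-2)}$ for $d\ge3$. Finally, with $M=0$ the argument uses only the $d+3$ functions of the test system, in any dimension. This proves the last assertion. ∎

The same proof applies with any fixed cube in place of $Q$.

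## 4. Proof of Theorem 2.2

Let $\Pi_0$ be the real symmetric kernel of an orthogonal projection in $L^2(\mathbb R^d)$. We require that it is invariant under simultaneous integer shifts, vanishes for $|x-y|>C$, and reproduces polynomials of degree less than $p$. Let $R\ge1$ bound both $|\Pi_0|$ and $\int\Pi_0^2(x,y)dy$, and put

$$\Omega=\int_Q\int_{\mathbb R^d}|x-y|^2\,\Pi_0^2(x,y)\,dy\,dx.$$

Up to normalization, $\Omega$ is the invariant spread of Marzari and Vanderbilt (1997). Projections on piecewise polynomials, and regular compactly supported wavelet projections, are examples with $R,\Omega\le C$.

Put $\Pi(x,y)=M^d\Pi_0(Mx,My)$. Then $\int|\Pi(x,y)|dy\le C\sqrt R$. We use the formulas of Section 3 with $N'=RM^d$ in place of $N$, so that now $\eta=N'/n$.

In every application $N'\le CN$ and $M$ is at least a fixed power of $n$. We can therefore fix $p\ge s$ so large that $\sup|\Pi f-f|\le C\sqrt RM^{-p}\le Cn^{-2}$. Every symmetric kernel with $|K-\Pi|\le C\eta$ then has $b=f+O(\eta)$ and satisfies B2, B3 and (2.2).

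Let $\pi(x)=\int\Pi^2(x,y)dy$, and let $q$ be the mean of this periodic function. Let $\mathcal A$ be averaging over the centered cube of side $1/M$. Write $G$ both for the function $g/f^2$ and for multiplication by it. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{HS}$ in this section are taken over the whole space.

**LEMMA 4.** *If $K$ is symmetric and $|K-\Pi|\le C\eta$, then*

$$\operatorname{Var}T(g)\le C\big\{n^{-1}\|(I-\Pi)(g/f)\|_2^2+n^{-2}\|[G,\Pi]\|_{HS}^2+Rn^{-1}\eta^2\|g\|^2\big\}.\tag{4.1}$$

*If $K=(\nu\Pi+q)/n$, $d\le2$ and $\Omega\le C$, then*

$$\Big|\mathbb ET(g)-\int g\Big|\le C\big\{\eta\|(I-\mathcal A)^p(g/f)\|_1+n^{-1}\|[G,\Pi]\|_{HS}+\eta^2\|g\|_1\big\}.\tag{4.2}$$

PROOF OF LEMMA 4. As operators from $L^2(Q)$ to $L^2(f)$, the kernels $K$, $K-\Pi$ and $|K|$ have norms $O(1)$, $O(\eta)$ and $O(\sqrt R)$. We treat the three terms of (3.2), and then the bias.

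*The first order term.* By (3.1) and (3.6), the function (3.3) equals a constant plus $(I-\Pi)(g/f)$, up to an error $O(\eta\|g\|)$ in $L^2(f)$. Centering does not increase the norm.

*The second order term.* Apply (3.7) with $t=K(z,y)$, $t'=0$ and $a=K(z,x)$. Up to functions of one variable, the last term of (3.4) is

$$2Kv_y(x)+O\big(K^\sharp|v_y|(x)\big),\qquad v_y=G\,K(\cdot,y)(1+O(\eta)).$$

In the same sense, the first two terms are $-G(x)K(x,y)(1+O(\eta))$ and its transpose. Since $\int\|v_y\|^2f(y)dy\le CN'\|g\|^2$, the total is the kernel of

$$2\Pi G\Pi-G\Pi-\Pi G=\Pi[G,\Pi]-[G,\Pi]\Pi,$$

up to an error $O(\eta\sqrt{N'}\|g\|)$ in $L^2(f\otimes f)$. This error contributes at most $Cn^{-1}\eta^2\|g\|^2$ to the variance.

*The higher order terms.* Let $D_j$ subtract the expectation over $X_j$. Every Hoeffding component of order at least three is preserved by at least one product $D_iD_jD_k$ with distinct indices. By symmetry, $\Sigma_3\le n^3\mathbb E(D_1D_2D_3T)^2$.

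The contraction $D_j$ annihilates functions that do not depend on $X_j$. In the $i$th summand of $T$ we may therefore take successive differences, deleting $K(X_i,X_j)$ from $\hat f_i$ for each $j\le3$, $j\ne i$. Hence $\mathbb E(D_1D_2D_3T)^2$ is at most $C$ times the second moment of

$$\frac1n\sum_i|g(X_i)|\prod_{j\le3,\ j\ne i}\frac{|K(X_i,X_j)|}n.$$

The terms with $i\le3$, and the squares of the other terms, contribute $O(n^{-6}N'^2\|g\|^2)$. For the cross terms put $\lambda(z,z')=\int|K(z,x)K(z',x)|f(x)dx\le CN'$. They contribute at most

$$Cn^{-6}\iint|g(z)g(z')|\lambda^3(z,z')\,dz\,dz'\le Cn^{-6}N'^2\big\||K||g|\big\|_{L^2(f)}^2\le Cn^{-6}RN'^2\|g\|^2.$$

This proves (4.1).

*The bias.* Condition on $X_1=x\in Q$ and put $u=\hat f_1-f(x)$. Direct calculation gives

$$\mathbb Eu=\frac{q-f(x)}n+O(\eta^2),\qquad\mathbb Eu^2=\frac1n\Big\{\int\Pi^2(x,y)f(y)dy-f^2(x)\Big\}+O(\eta^2),$$

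and $|\mathbb Eu^3|+\mathbb Eu^4=O(\eta^2)$. Expanding $F$ at $f(x)$, we find

$$f(x)\,\mathbb EF(\hat f_1)-1=\frac{\int\Pi^2(x,y)f(y)dy-qf(x)}{nf^2(x)}+O(\eta^2).$$

Integrate against $g$ and use the symmetry of $\Pi$. The bias equals

$$\frac1n\int\frac gf(\pi-q)-\frac1{2n}\iint(G(x)-G(y))(f(x)-f(y))\Pi^2(x,y)\,dx\,dy+O(\eta^2\|g\|_1).$$

The operator $\mathcal A$ is self-adjoint and annihilates $\pi-q$. So $g/f$ may be replaced by $(I-\mathcal A)^p(g/f)$ in the first integral, where $|\pi-q|\le N'$. The double integral extends over a bounded region and $f$ is Lipschitz. It is therefore at most $C\|[G,\Pi]\|_{HS}(\Omega M^{d-2})^{1/2}$. This proves (4.2). ∎

The next lemma supplies the logarithmic gain in the plane.

**LEMMA 5.** *Let $d=2$. For every $p$ and every integer $L\ge1$ there is a kernel $\Pi_0$ as above with $R\le C16^L$ and $\Omega\le C/L$, where $C$ depends only on $p$.*

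PROOF OF LEMMA 5. We construct the projection on $Q$ and repeat it on every integer translate of $Q$. Let $P_l$ be the projection on the space $E_l$ of piecewise polynomials of degree less than $p$ on dyadic squares of side $2^{-l}$. Put $P_{-1}=0$.

Inside each square of level $L$ take the concentric square of side $4^{-L}$. Map an orthonormal basis of the polynomials on the larger square to distinct normalized tensor Legendre polynomials on the smaller one, of degrees in $[p,2p)$ and extended by zero. This defines an isometry $W$ on $E_L$ with $WE_L\perp E_L$.

Put $\theta_l=\pi l/(2L)$ and define, on $E_L$,

$$A_1=\sum_{l=0}^L\cos\theta_l\,(P_l-P_{l-1}),\qquad A_2=\sum_{l=0}^L\sin\theta_l\,(P_l-P_{l-1}),\qquad\Theta=A_1+WA_2.$$

Then $\Theta$ is an isometry that fixes $E_0$. Let $\Pi_0$ be the projection on its range. The range lies in $E_L\oplus WE_L$, whose reproducing kernel is $O(16^L)$ on the diagonal. So $R\le C16^L$.

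Let $Z$ be multiplication by one coordinate. Let $Z'$ be multiplication by the same coordinate of the center of the level $L$ square. The operator $Z'$ commutes with $P_L$ and $W$. Hence

$$\|[Z,\Pi_0]\|_{HS}^2=2\|(I-\Pi_0)Z\Theta\|_{HS}^2\le2\|Z\Theta-\Theta Z'\|_{HS}^2,$$

and

$$Z\Theta-\Theta Z'=(ZA_1-A_1Z')+(Z-Z')WA_2+W[Z',A_2-P_L].$$

The middle term has operator norm at most $4^{-L}$ and rank $O(4^L)$. Its squared Hilbert–Schmidt norm is thus $O(4^{-L})$.

Summation by parts expresses $A_1$ and $A_2-P_L$ as combinations of $P_0,\dots,P_{L-1}$ with coefficients $O(1/L)$. The kernel of $P_l$ is $O(4^l)$ and vanishes for $|x-y|>2^{1/2-l}$. So the kernels of $A_1$ and $A_2-P_L$ are bounded by $CL^{-1}(|x-y|+2^{-L})^{-2}$. The first and third terms therefore have squared Hilbert–Schmidt norm at most

$$CL^{-2}\int_{|t|\le\sqrt2}(|t|+2^{-L})^{-2}dt\le C/L.$$

Since $\Omega$ is the sum of $\|[Z,\Pi_0]\|_{HS}^2$ over the two coordinates, the lemma follows. ∎

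PROOF OF THEOREM 2.2. Suppose that $g$ is supported in a cube of side $C\ell$, where $1/M\le\ell\le1$, and that $|g|\le C$ and $|\nabla g|\le C/\ell$. The kernel of $[G,\Pi]$ is $(G(x)-G(y))\Pi(x,y)$. Summing over the $O((\ell M)^d)$ relevant cells gives

$$\|[G,\Pi]\|_{HS}^2\le C\,\Omega\,(\ell M)^{d-2}.\tag{4.3}$$

Both $I-\Pi$ and $(I-\mathcal A)^p$ annihilate polynomials of degree less than $p$, and both act within distance $C/M$. For $g\in\mathcal G_s$, Taylor's formula gives

$$|(I-\Pi)(g/f)|\le C\sqrt RM^{-s},\qquad|(I-\mathcal A)^p(g/f)|\le CM^{-s}.$$

By (4.1),

$$\sup_{\mathcal G_s}\operatorname{Var}T(g)\le C\{Rn^{-1}M^{-2s}+\Omega n^{-2}M^{d-2}+R^3n^{-3}M^{2d}\}.\tag{4.4}$$

For $d\le2$ take $K=(\nu\Pi+q)/n$, which for a wavelet projection on the line is (2.3). Since $\gamma\ge1$, we have $\eta^2\le C/n$. By (4.2), the squared bias is then also bounded by the right side of (4.4).

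For $d\ge3$ the kernel $\Pi$ itself satisfies (4.4). To remove the bias, choose a bounded function $w$ that vanishes on $Q$ and has $\int wf=1$. This is possible because $f$ is continuous and positive on $Q$. Put

$$K(x,y)=\Pi(x,y)+a(x)w(y)+w(x)a(y),$$

with $a$ vanishing outside $Q$. For $x\in Q$, the quantity $\mathbb E[F(\hat f_1)\mid X_1=x]$ depends on $a$ only through $a(x)$, and does so continuously. It equals $1/(f(x)+a(x))+O(\eta)$, uniformly for $|a(x)|\le f_*/2$. So it equals $1/f(x)$ for some $a(x)\in[-C\eta,C\eta]$. Taking the smallest such value defines a measurable $a$, for which $\mathbb ET(g)=\int g$ and (4.4) holds.

It remains to choose the parameters. With $R,\Omega\le C$ and $M\asymp n^{1/(2\gamma+d)}$, the right side of (4.4) is at most

$$Cn^{-1}(M^{-2s}+M^{-2\gamma-2}+M^{-4\gamma})\le Cn^{-1}M^{-2\min(s,\gamma+1)}.$$

This is $O(r_n)$ if $d=1$ or $s\le\gamma+1$. If $d\ge3$ and $s>\gamma+1$, make the same choice with $s-1$ in place of $\gamma$, which only reduces the size of the kernel.

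If $d=2$ and $s>\gamma+1$, take $M=n^\mu$ with $1/(2s)<\mu<1/(2\gamma+2)\le1/4$. Use Lemma 5 with $L=\lfloor\varepsilon\ln n\rfloor$. For small $\varepsilon$ we have $RM^2\le N$, and the first and third terms of (4.4) are $O(n^{-2-\varepsilon})$. The second term is $O(n^{-2}/\ln n)$. ∎

## 5. Proofs of Corollary 2.1 and Theorem 2.3

For bounded $u$ and a constant $a$, conditioning on the design gives

$$\mathbb E\Big(\frac1n\sum_iw_iu(X_i)Y_i-a\Big)^2=\mathbb E(T(um)-a)^2+\frac1n\mathbb E\big[w_1^2u^2(X_1)\operatorname{Var}(Y_1\mid X_1)\big].\tag{5.1}$$

The concentration of $\hat f_1$ shows that $\mathbb E(w_1^2\mid X_1=x)\asymp1$ on $Q$. So the last term is $O(\sigma^2\|u\|^2/n)$. It has exactly this order when the conditional variance equals $\sigma^2$ on $Q$.

PROOF OF COROLLARY 2.1. The function $\phi_{J,k}m$ lies in a fixed multiple of $\mathcal G_s$, so the upper bound follows from (5.1) and Theorem 2.2. For the lower bound, choose a closed interval $Q'\subset Q$ on which $\phi_{J,k}$ has no zero. If $g\in\mathcal G_s$ is supported in $Q'$, then $m=cg/\phi_{J,k}$ belongs to $\mathcal G_s$. Apply Theorem 2.1 on $Q'$, together with (5.1). ∎

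PROOF OF THEOREM 2.3. Write $H=2^J$, and let $\mathcal R$ be the risk in the statement. Note that

$$n^\kappa=\max\big\{n^{1/(2s+1)},\ \min\big(N,(n^2N)^{1/(2s+3)}\big)\big\}.\tag{5.2}$$

*A lower bound for the approximation error.* The restrictions of $V_J$ to $Q$ form a space of dimension $k_1\le CH$. Take $k_1+1$ equally spaced interior points $x_j$. There are numbers $\lambda_j$ with $\sum|\lambda_j|=1$ and $\sum\lambda_ju(x_j)=0$ for all $u\in V_J$. A sum of disjoint bumps gives $m\in\mathcal G_s$ with $m(x_j)=cH^{-s}\operatorname{sign}\lambda_j$. Then $\sum\lambda_j(m-\hat m_n)(x_j)=cH^{-s}$, so

$$\mathcal R\ge cH^{-2s}.\tag{5.3}$$

We may therefore assume that $\ell=2A/H$ is less than $1/52$.

*A lower bound for the stochastic error.* We build a test system inside $V_J$, using the coordinate $t=(z-1/2)/\ell$. Let $S=\{|t|\le3\}$ and $S'=\{5\le t\le11\}$. Let $\chi$, $g_1$, $\zeta_1$ and $g_0$ be the projections on $V_J$ of

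$$\mathbf 1(|t|\le2),\qquad\mathbf 1(|t|\le4),\qquad t\,\mathbf 1(|t|\le4),\qquad\mathbf 1(|t|\le12).$$

The projection reproduces linear functions and acts within distance $\ell$, so (a)–(c) hold. All four functions are supported in $\{|t|\le13\}\subset[1/4,3/4]$.

Take $m\in\mathcal G_s$ equal to a positive constant on $[1/4,3/4]$, with conditional variance $\sigma^2$ on $Q$. For each of the four functions $g$,

$$\frac1n\sum_iw_ig(X_i)Y_i=\int g\,\hat m_n,$$

and this variable has variance at most $\|g\|_1^2\mathcal R\le C\ell^2\mathcal R$. Let $V^*$ be the largest of the four variances of $T(g)$. By (5.1),

$$\mathcal R\ge c\,(H^2V^*+\sigma^2H/n).$$

Together with (5.3), this gives $\mathcal R\ge c(\sigma^2/n)^{2s/(2s+1)}$.

If $N\ell$ is below a suitable constant, the first conclusion of Lemma 3 fails for $M=0$. Hence $V^*\ge c\ell/n$, and

$$\mathcal R\ge c(H^{-2s}+H/n)\ge cn^{-2s/(2s+1)}.$$

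Otherwise $H\le CN$. Lemma 3 with $M=0$ and the first case of Lemma 2 give

$$V^*\ge c\min\{\ell/n,\ n^{-2},\ (n^2N\ell)^{-1}\}\ge c\,(n^2N\ell)^{-1}.$$

Consequently

$$\mathcal R\ge c\{H^{-2s}+H^3/(n^2N)\}\ge c\max\{N^{-2s},(n^2N)^{-2s/(2s+3)}\}.$$

In view of (5.2), the lower bound is proved.

*The upper bound.* Let $H$ be the largest power of two not exceeding $\min\{(n/\sigma^2)^{1/(2s+1)},n^\kappa\}$. It suffices to show that $\mathcal R\le CH^{-2s}$. The squared projection error of $m$ is $O(H^{-2s})$, and so is the noise term $O(\sigma^2H/n)$ in (5.1).

Fix $x$, and put $e(z)=\sum_k\phi(Hx-k)\phi(Hz-k)$ and $g=em$. It remains to bound

$$\mathcal E=H^2\,\mathbb E\Big(T(g)-\int g\Big)^2.$$

The function $g$ is bounded, is supported in an interval of length $C/H$, and has $|g'|\le CH$. In each case below we use $K=(\nu\Pi+q)/n$ with $R,\Omega\le C$ and $M\le CN$. Thus $M^3\le Cn$ and $\eta^2\le C/n$.

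*Case $s\le\gamma$.* Use (2.3). Since $\|[G,\Pi]\|_{HS}^2\le CM\|g\|^2$, Lemma 4 gives $\mathcal E\le CH^2\|g\|^2/n\le CH/n\le CH^{-2s}$.

*Case $\gamma<s\le2\gamma$.* Take $M=H\le N$. On each unit interval, let $\Pi_0$ project on the finite-dimensional span of the functions $z^j$ and $z^j\phi(z-k)$, where $j<p$ and $k\in\mathbb Z$. Then $\Pi$ fixes the product of $e$ with any piecewise polynomial of degree less than $p$ on the grid of step $1/H$. Hence $|(I-\Pi)(g/f)|\le CH^{-s}$. Also $\|(I-\mathcal A)^p(g/f)\|_1\le C/H$. Lemma 4 and (4.3) give

$$\mathcal E\le C(H^{1-2s}/n+H^2/n^2)\le CH^{-2s},$$

because $H^{s+1}\le N^{2\gamma+1}=n$.

*Case $s>2\gamma$.* Use (2.3) with $p\ge r+s$, so that $M\asymp N$. Multiply the Taylor polynomials of $e$ and $m/f$. This approximates $g/f$ on any interval of length $C/M$ with error $O((H/M)^r+M^{-s})$. Here $H/M$ is at most a fixed negative power of $n$, so for large $r$ the error is $O(M^{-s})$. Lemma 4 and (4.3) give

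$$\mathcal E\le C\{Hn^{-1}M^{-2s}+H^3/(n^2M)+HM^2/n^3\}.$$

The last term is at most a constant times the second, since $M^3\le Cn$. The first two are $O(H^{-2s})$, since $H\le M$ and $H^{2s+3}\le n^2N$. ∎
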